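# UPPER AND LOWER COMPLEXITY BOUNDS FOR THE OPTIMALLY SCALED MEMORYLESS SYMMETRIC RANK ONE METHOD WITH WOLFE STEPS ON CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leong and Hassan proved that the optimally scaled memoryless symmetric rank one (SR1) method with Wolfe steps converges $R$-linearly on uniformly convex functions, at an unspecified rate. Let $\kappa$ be the condition number and let $\beta_1<\beta_2$ be the Wolfe parameters. For $\beta_1\le\min\{1/5,1-\beta_2\}$, we show that the worst-case number of iterations needed by their algorithm to reduce the function error by a factor $\varepsilon\le1/2$ is of exact order $(\kappa/\beta_1)\log(1/\varepsilon)$. The worst case is taken over dimensions, functions, starting points and acceptable steplengths. The upper bound is explicit and holds from the first iteration. The lower bound is attained by smooth functions of seven variables. We also prove convergence of the function values for every continuously differentiable convex function with a bounded level set, at the rate $O(1/k)$ when the gradient is Lipschitz continuous.

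**Key words:** *unconstrained optimization, symmetric rank one method, memoryless method, Wolfe conditions, worst-case complexity*

**Mathematics Subject Classification:** *65K10, 90C25, 90C53, 90C60*

## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is continuously differentiable. A line search method generates points $x_{k+1}=x_k+\lambda_kd_k$ with $\lambda_k>0$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steplength may be any number that satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\beta_1g_k^Ts_k, \tag{1.2}$$

$$g_{k+1}^Ts_k\ge\beta_2g_k^Ts_k, \tag{1.3}$$

where $0<\beta_1<1/2$ and $\beta_1<\beta_2<1$. We denote the minimum value by $f^*$ and put $\Delta_k=f(x_k)-f^*$.

Memoryless quasi-Newton methods, which go back to Perry [10] and Shanno [12], obtain $d_k$ from one update of a multiple of the identity, and so store only a few vectors. Leong and Hassan [8] combined the SR1 update with a scaling that keeps it positive definite and optimally conditioned in the sense of Wolkowicz [14]. They assumed that $f$ is twice continuously differentiable, that $D=\{x:f(x)\le f(x_0)\}$ is convex, and that

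$$M_1I\preceq\nabla^2f(x)\preceq M_2I\quad(x\in D),\qquad M_1>0. \tag{1.4}$$

Their main theorem states that $\Delta_k\le r^k\Delta_0$ for some $r<1$. Nakayama, Narushima and Yabe [9] later proved global convergence for related memoryless SR1 methods.

To our knowledge, the true dependence of the rate on $\kappa=M_2/M_1$ and on the line search has not been published. Estimating each iteration separately, through the condition number of the update, gives a complexity of order $\kappa^2\log(1/\varepsilon)$ for fixed Wolfe parameters. The analytic bound of Das Gupta et al. [3] for the Polak–Ribière–Polyak method with exact searches has the same order.

More is known for the BFGS method with a full matrix. Jin, Jiang and Mokhtari [7] and Ding et al. [5] used the potential function of Byrd and Nocedal [1] to obtain the factor $1-2\beta_1(1-\beta_2)/\kappa$ when the initial Hessian approximation is $M_2I$. The paper [5] also gives an $O(1/k)$ bound for convex functions. For nonconvex functions, the counterexample of Diao [4] covers a class of methods that includes memoryless SR1, and we consider only convex problems.

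Under the hypotheses of [8], we prove that

$$\Delta_k\le\Big(1-\frac{2c}{\kappa}\Big)^k\Delta_0,\qquad c=\min\{\beta_1(1-\beta_1),\ \beta_2(1-\beta_2)\}. \tag{1.5}$$

The algorithm is unchanged and needs no knowledge of $M_1$ or $M_2$. The argument also gives convergence for convex functions with a bounded level set, without second derivatives.

Since $\beta_1$ is small in practice, one may hope that it need not multiply $1/\kappa$ in (1.5). We show that it must. For $\beta_1\le1/5$ there are arbitrarily long runs with $\Delta_k\ge\exp(-C\beta_1k/\kappa)\Delta_0$, where $C$ is an absolute constant. The two bounds have the same order when also $\beta_1+\beta_2\le1$. This range contains the values $\beta_1=10^{-4}$, $\beta_2=0.9$ used in [8].

Section 2 describes the method and derives an inequality for its angles. Section 3 contains the upper bounds, and Section 4 the lower bound.

## 2 Optimal Scaling and the Angle of Descent

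Let $s^Ty>0$, and let $\theta\in[0,\pi/2)$ be the angle between $s$ and $y$. The scaling factor of [8] is

$$\gamma(s,y)=\frac{s^Ts}{s^Ty}-\left[\Big(\frac{s^Ts}{s^Ty}\Big)^2-\frac{s^Ts}{y^Ty}\right]^{1/2}=(1-\sin\theta)\frac{s^Ts}{s^Ty}=\frac{s^Ty}{(1+\sin\theta)\,y^Ty}. \tag{2.1}$$

With $\gamma=\gamma(s,y)$ and $u=s-\gamma y$, define

$$H(s,y)=\gamma I+\frac{uu^T}{u^Ty}. \tag{2.2}$$

If $\theta=0$, then $u=0$ and the second term is omitted. In both cases $H(s,y)y=s$. The *memoryless SR1 method* uses the directions

$$d_0=-g_0,\qquad d_{k+1}=-H(s_k,y_k)g_{k+1}. \tag{2.3}$$

It stops if $g_k=0$, and our estimates refer to the iterations before this happens.

The eigenvalues in the first lemma are known [8, 14]. We include the short calculation.

**Lemma 2.1.** *Every eigenvalue of $H=H(s,y)$ is one of the numbers $(1\pm\sin\theta)s^Ts/s^Ty$. Hence $H$ is positive definite, and*

$$g^THg\ge\cos\theta\,\|g\|\,\|Hg\|\qquad\text{for all }g. \tag{2.4}$$

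*Proof.* The case $\theta=0$ is clear. Let $\sigma=\sin\theta>0$. From (2.1),

$$u^Ty=\frac{\sigma}{1+\sigma}s^Ty,\qquad\|u\|^2=\frac{2\sigma^2}{1+\sigma}s^Ts.$$

Thus $H$ has the eigenvalue $\gamma$ on $u^\perp$, and the eigenvalue $\hat\gamma=(1+\sigma)s^Ts/s^Ty$ along $u$. Since $(H-\gamma I)(H-\hat\gamma I)=0$,

$$(\gamma+\hat\gamma)g^THg=\|Hg\|^2+\gamma\hat\gamma\|g\|^2\ge2\sqrt{\gamma\hat\gamma}\,\|g\|\,\|Hg\|.$$

Finally, $2\sqrt{\gamma\hat\gamma}/(\gamma+\hat\gamma)=\cos\theta$. □

By (1.3) and induction, every $d_k$ is a descent direction and $s_k^Ty_k>0$. Put

$$t_k=\frac{s_k^Ty_k}{-g_k^Ts_k}\ge1-\beta_2,\qquad\omega_k=\frac{\|y_k\|^2}{t_k^2\|g_k\|^2}. \tag{2.5}$$

A steepest descent step has $\omega_k\ge1$. For the memoryless SR1 method a single $\omega_k$ may be small, but the inequality holds in the geometric mean.

**Lemma 2.2.** *For every $k\ge1$ we have $\prod_{j<k}\omega_j\ge1$, and therefore $\sum_{j<k}\omega_j\ge k$.*

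*Proof.* Let $\varphi_j$ be the angle between $s_j$ and $-g_j$, and let $\theta_j$ be the angle between $s_j$ and $y_j$. The definition of $t_j$ gives $\|y_j\|\cos\theta_j=t_j\|g_j\|\cos\varphi_j$. Hence $\omega_j=\cos^2\varphi_j/\cos^2\theta_j$. We have $\varphi_0=0$, and (2.4) gives $\cos\varphi_j\ge\cos\theta_{j-1}$ for $j\ge1$. Thus

$$\prod_{j=0}^{k-1}\omega_j=\frac{\cos^2\varphi_0}{\cos^2\theta_{k-1}}\prod_{j=1}^{k-1}\frac{\cos^2\varphi_j}{\cos^2\theta_{j-1}}\ge1.$$

The second claim follows from the arithmetic–geometric mean inequality. □

## 3 Convergence Results

In this section we use the following assumption.

**Assumption 3.1.** The function $f$ is continuously differentiable, the level set $D$ is compact and convex, and $f$ is convex on $D$.

Let $R$ be the largest distance from a point of $D$ to the set of minimizers. To obtain rates we add the first, or both, of the conditions

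$$\|\nabla f(x)-\nabla f(x')\|^2\le M_2(\nabla f(x)-\nabla f(x'))^T(x-x')\qquad(x,x'\in D), \tag{3.1}$$

$$\|\nabla f(x)\|^2\ge2M_1(f(x)-f^*)\qquad(x\in D). \tag{3.2}$$

Condition (3.1) holds for every convex function on $\mathbb R^n$ with an $M_2$-Lipschitz gradient.

The hypotheses of [8] imply Assumption 3.1 and both conditions. The lower bound in (1.4) makes $D$ bounded and gives (3.2). Condition (3.1) follows from $\nabla f(x)-\nabla f(x')=\bar G(x-x')$, where the mean Hessian $\bar G$ on the segment satisfies $0\preceq\bar G\preceq M_2I$.

**Lemma 3.2.** *Under Assumption 3.1 and (3.1), with $c$ as in (1.5),*

$$\Delta_k-\Delta_{k+1}\ge\frac{c}{M_2}\,\omega_k\|g_k\|^2. \tag{3.3}$$

*Proof.* Let $p=-g_k^Ts_k$. Condition (1.2) gives $\Delta_k-\Delta_{k+1}\ge\beta_1p$. Convexity gives $\Delta_k-\Delta_{k+1}\ge-g_{k+1}^Ts_k=(1-t_k)p$. By (3.1),

$$p=\frac{s_k^Ty_k}{t_k}\ge\frac{\|y_k\|^2}{M_2t_k}=\frac{t_k\omega_k\|g_k\|^2}{M_2}.$$

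It remains to check that $t_k\max\{\beta_1,1-t_k\}\ge c$. This is clear if $t_k\ge1-\beta_1$. Otherwise $t_k\in[1-\beta_2,1-\beta_1]$, and the concave function $t(1-t)$ is at least $c$ on that interval. □

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by (2.3) with any steplengths satisfying (1.2)–(1.3).*

1. *We have $\Delta_k\to0$, and every limit point of $\{x_k\}$ is a minimizer.*
2. *If (3.1) holds, then $\Delta_k\le M_2R^2/(ck)$ for all $k\ge1$.*
3. *If (3.1) and (3.2) hold, then $\Delta_k\le(1-2c/\kappa)^k\Delta_0$ for all $k\ge0$.*

*Proof.* Convexity gives $\Delta_k\le R\|g_k\|$.

For part 1 we first show that $y_k\to0$. The values $f(x_k)$ decrease to a limit, so $g_k^Ts_k\to0$ by (1.2). Let $(a,b)$ be a limit point of $(x_k,x_{k+1})$. Then $f(a)=f(b)$ and $\nabla f(a)^T(b-a)=0$. The function $f(x)-\nabla f(a)^Tx$ att…ains its minimum over $D$ at $a$, and hence also at $b$. Since $f(b)<f(x_0)$, the point $b$ is interior to $D$, so $\nabla f(b)=\nabla f(a)$. Compactness now gives $y_k\to0$.

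If $\Delta_k$ had a positive limit, $\|g_k\|$ would be bounded away from zero. Then (2.5) would give $\omega_k\to0$, contrary to Lemma 2.2. This proves part 1.

For parts 2 and 3 we average over the iterations, as is done for BFGS in [5, 7]. By (3.3),

$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\ge\frac{c\,\omega_j}{M_2R^2}.$$

Summing and applying Lemma 2.2 proves part 2.

Under (3.2), inequality (3.3) gives $0\le\Delta_{j+1}/\Delta_j\le1-2c\omega_j/\kappa$. Therefore

$$\frac{\Delta_k}{\Delta_0}\le\Big(1-\frac{2c}{\kappa k}\sum_{j<k}\omega_j\Big)^k\le\Big(1-\frac{2c}\kappa\Big)^k.\qquad\square$$

Under (1.4) it follows that $\|x_k-x^*\|^2\le2M_1^{-1}(1-2c/\kappa)^k\Delta_0$, where $x^*$ is the minimizer.

**Remark 3.4.** The algorithm specified and tested in [8] is (2.3), but the theorem there is stated for the direct update $B_{k+1}=H(y_k,s_k)$. (In formula (2.4) of [8] we read $1/\gamma_k$ as $\gamma_k$; otherwise the matrix need not be positive definite.) Inequality (2.4) for $B_{k+1}$ implies the same inequality for $B_{k+1}^{-1}$. Hence Theorem 3.3 also holds for $d_{k+1}=-B_{k+1}^{-1}g_{k+1}$.

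The theorem holds for an arbitrary first descent direction as well, with $c$ replaced by $c(\cos\varphi_0)^{2/k}$. The next section concerns (2.3) only.

## 4 Worst-Case Results

We shall construct a run that repeatedly goes around a nearly closed polygon far from the minimizer. Prescribing a cycle first and a function afterwards is the approach of the nonconvex examples of Powell [11] and Dai [2]. Goujaud, Taylor and Dieuleveut [6] combined cycles with convex interpolation for the heavy-ball method. We use the interpolation theorem of Taylor, Hendrickx and Glineur.

**Lemma 4.1** ([13, Theorem 4]). *Let $0<\mu<L$, and let $(x_j,g_j,f_j)$ be finitely many triples. There is a $\mu$-strongly convex function $f$ with $L$-Lipschitz gradient such that $f(x_j)=f_j$ and $\nabla f(x_j)=g_j$ if and only if, for all $j,k$,*

$$f_j-f_k-g_k^T(x_j-x_k)\ge\frac{\frac1L\|g_j-g_k\|^2+\mu\|x_j-x_k\|^2-\frac{2\mu}L(g_j-g_k)^T(x_j-x_k)}{2(1-\mu/L)}.$$

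The next lemma supplies the polygon. In the application, $\eta$ is proportional to $\beta_1$ and $\tau$ is proportional to $1/\kappa$.

**Lemma 4.2.** *There are constants $c_0,C_0>0$, $\eta_0\in(0,1/2]$ and a vector $E\in\mathbb R^7$ with the following property. For all $\eta,\tau\in(0,\eta_0]$ there are sequences $Z_k,W_k\in\mathbb R^7$, of period 8 and with norms at most $C_0$, such that, with*

$$r=1-\eta\tau,\qquad S_k=rZ_{k+1}-Z_k-\eta E,\qquad Y_k=rW_{k+1}-W_k, \tag{4.1}$$

*the following hold for every $k$:*

*(a) $W_k^T(E+\tau Z_k)=1$;*

*(b) $Q_{kj}:=W_k^T(Z_k-Z_j)\ge c_0$ whenever $j\not\equiv k\pmod 8$;*

*(c) $0<rW_{k+1}^TS_k\le-\frac12W_k^TS_k$ and $-W_k^TS_k\le C_0$;*

*(d) $S_k$ is a positive multiple of $-H(S_{k-1},Y_{k-1})W_k$, and $S_0$ is a positive multiple of $-W_0$.*

*Proof.* We start with a quadrilateral in $\mathbb R^3$. On each edge we insert a point at which the gradient is large in an additional coordinate. We then solve the equations of the method by the implicit function theorem. Indices $i$ are taken modulo 4, and indices $k$ modulo 8.

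*Step 1: the quadrilateral.* Let $e=(-7,-1,6)$, and take the following data, where $a_i=v_{i+1}-v_i$ and $p_i=-\nu_i^Ta_i$.

| $i$ | $v_i$ | $a_i$ | $\nu_i$ | $\rho_i$ | $\chi_i$ | $p_i$ | $\nu_i^T(v_i-v_{i+2})$ |
|---|---|---|---|---|---|---|---|
| 0 | $(0,0,0)$ | $(0,1,0)$ | $(0,-1,0)$ | $0$ | $1$ | $1$ | $1$ |
| 1 | $(0,1,0)$ | $(1,0,1)$ | $(-1,0,-1)$ | $0$ | $1$ | $2$ | $4$ |
| 2 | $(1,1,1)$ | $(3,-1,-1)$ | $(-2,1,2)/25$ | $1$ | $25$ | $9/25$ | $1/25$ |
| 3 | $(4,0,0)$ | $(-4,0,0)$ | $(2,3,3)$ | $-12/11$ | $4/11$ | $8$ | $5$ |

Direct substitution gives

$$a_i=\rho_ia_{i-1}-\chi_i\nu_i,\qquad\nu_i^Ta_{i-1}=0,\qquad\nu_i^Te=1. \tag{4.2}$$

*Step 2: the equations.* Let $b_0,\dots,b_3$ be the standard basis of $\mathbb R^4$. Put $\ell=1/20$ and $m=(1-\ell)/\ell$, and introduce two more small parameters $\delta$ and $\vartheta$. In $\mathbb R^3\times\mathbb R^4$ set

$$E=(e,0),\quad Z_k=(\xi_k,\delta z_k),\quad W_{2i}=(w_{2i},\delta h_i),\quad W_{2i+1}=(w_{2i+1},\delta^{-1}b_i).$$

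Here $\xi_{2i}=v_i$ for $i\ne1$, $\xi_2=v_1+(\vartheta,0,0)$ and $w_{2i+1}=\nu_i+\psi_ie$. The vectors $z_{2i}$ are constants, fixed in Step 3.

Write $\gamma_k=\gamma(S_k,Y_k)$ and $U_k=S_k-\gamma_kY_k$. We impose (a) and

$$S_k=-\alpha_kW_k+m_kU_{k-1}, \tag{4.3}$$

$$\alpha_kU_{k-1}^TW_k+m_k\gamma_{k-1}U_{k-1}^TY_{k-1}=0, \tag{4.4}$$

where $m_{2i+1}=m$ and $\alpha_{2i+1}=\delta^2A_i$. When $\alpha_k$, $\gamma_{k-1}$ and $U_{k-1}^TY_{k-1}$ are positive, these equations and (2.2) give

$$S_k=-\frac{\alpha_k}{\gamma_{k-1}}H(S_{k-1},Y_{k-1})W_k. \tag{4.5}$$

There are 72 scalar equations and 72 unknowns. We arrange the unknowns in four groups:

$$(\xi_{2i+1},\psi_i),\qquad(w_{2i},\alpha_{2i},m_{2i}),\qquad(z_{2i+1},A_i),\qquad h_i. \tag{4.6}$$

The vectors $\delta W_k$ and $\delta Y_k$ are polynomials in the unknowns and parameters. So are the products $W_j^TZ_k$, $W_j^TS_k$, $W_{2i}^TW_j$ and $P_k:=S_k^TY_k$. By (2.1), $\gamma_k=\delta^2\Gamma_k$, where

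$$\Gamma_k=\frac{P_k}{(1+\sigma_k)\|\delta Y_k\|^2},\qquad\sigma_k=\Big(1-\frac{\delta^2P_k^2}{\|S_k\|^2\|\delta Y_k\|^2}\Big)^{1/2}.$$

At $\delta=\eta=\tau=0$ we have $\|\delta Y_k\|=1$. Provided that $\xi_{k+1}\ne\xi_k$, the function $\Gamma_k$ is therefore smooth near such a point, and at that point $\Gamma_k=U_k^TY_k=P_k/2$.

Divide the last four components of (4.3) by $\delta$. For odd $k$, divide (4.4) by $\delta^2$. The resulting system extends smoothly to $\delta=0$. At $\delta=\eta=\tau=0$ it reads

$$\xi_{2i+2}-\xi_{2i+1}=m(\xi_{2i+1}-\xi_{2i}),\qquad\psi_i\|e\|^2=0; \tag{4.7}$$

$$\begin{gathered}\xi_{2i+1}-\xi_{2i}=m_{2i}(\xi_{2i}-\xi_{2i-1})-\alpha_{2i}w_{2i},\\ \alpha_{2i}w_{2i}^T(\xi_{2i}-\xi_{2i-1})=0,\qquad w_{2i}^Te=1;\end{gathered} \tag{4.8}$$

$$\begin{gathered}z_{2i+2}-z_{2i+1}=m\big(z_{2i+1}-z_{2i}-\tfrac12P_{2i}b_i\big)-A_ib_i,\\ A_i\big(\tfrac12P_{2i}+w_{2i}^T(\xi_{2i+1}-\xi_{2i})\big)+\tfrac14mP_{2i}^2=0;\end{gathered} \tag{4.9}$$

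$$z_{2i+1}-z_{2i}=m_{2i}\big(z_{2i}-z_{2i-1}+\tfrac12P_{2i-1}b_{i-1}\big)-\alpha_{2i}h_i. \tag{4.10}$$

In these equations,

$$\begin{aligned}P_{2i}&=(w_{2i+1}-w_{2i})^T(\xi_{2i+1}-\xi_{2i})+b_i^T(z_{2i+1}-z_{2i}),\\ P_{2i+1}&=(w_{2i+2}-w_{2i+1})^T(\xi_{2i+2}-\xi_{2i+1})-b_i^T(z_{2i+2}-z_{2i+1}).\end{aligned}$$

*Step 3: a solution when all four parameters vanish.* By (4.2), equations (4.7)–(4.8) are solved by

$$\xi_{2i+1}=v_i+\ell a_i,\quad\psi_i=0,\quad w_{2i}=\nu_i,\quad\alpha_{2i}=\ell\chi_i,\quad m_{2i}=\frac{\ell\rho_i}{1-\ell}.$$

Define $q_{i,2i+1}=0$ and $q_{i,2i}=\ell p_i/3$. For $j\not\equiv i\pmod4$, define

$$q_{i,2j}=\tfrac53(1-\ell)p_i,\qquad q_{i,2j+1}=(1-\ell)q_{i,2j}+\ell q_{i,2j+2}.$$

Specify the vectors $z_k$ by

$$b_i^Tz_k=\nu_i^T(\xi_{2i+1}-\xi_k)-q_{i,k}. \tag{4.11}$$

For $k=2i,\,2i+1,\,2i+2$, this component equals $-\frac43\ell p_i$, $0$ and $-\frac23(1-\ell)p_i$, respectively. Hence

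$$P_{2i}=\tfrac43\ell p_i>0,\qquad P_{2i+1}=\tfrac53(1-\ell)p_i>0.$$

Take $A_i=\frac43(1-\ell)p_i$. Then the scalar equation in (4.9) and the $i$th component of its vector equation hold. The other three components hold because $b_j^Tz_{2i+1}=b_j^T((1-\ell)z_{2i}+\ell z_{2i+2})$ for $j\ne i$. Finally, (4.10) defines $h_i$. We call this solution the base point.

*Step 4: continuation.* At the base point, the Jacobian of (4.7)–(4.10) with respect to the groups (4.6) is block triangular. Each diagonal block splits over $i$. The blocks of (4.7) and (4.10) are plainly nonsingular.

A null vector $(\dot w,\dot\alpha,\dot m)$ of the block of (4.8) satisfies

$$(1-\ell)\dot m\,a_{i-1}-\dot\alpha\,\nu_i-\ell\chi_i\dot w=0,\qquad\dot w^Ta_{i-1}=\dot w^Te=0.$$

The inner product of the first equation with $a_{i-1}$ gives $\dot m=0$. Its inner product with $e$ then gives $\dot\alpha=0$, and so $\dot w=0$.

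The block of (4.9) consists of three diagonal entries $-(1+m)$ and, in the variables $(b_i^Tz_{2i+1},A_i)$, the matrix

$$\begin{pmatrix}-1-m/2&1\\ \frac43(1-\ell)p_i&-\frac13\ell p_i\end{pmatrix}.$$

Its determinant is $(9\ell-7)p_i/6\ne0$.

The implicit function theorem now gives a solution depending smoothly on $(\delta,\eta,\tau,\vartheta)$ near zero. When $\delta=\eta=\tau=0$, equations (4.7)–(4.8) give $m_0=-\ell\vartheta/(4(1-\ell))$. A second application of the theorem therefore gives a smooth function $\vartheta(\delta,\eta,\tau)$, vanishing at zero, for which $m_0=0$. We make this choice. Then $S_0=-\alpha_0W_0$, and (a) and (d) hold for all small parameters with $\delta>0$.

*Step 5: the inequalities.* Put $\eta=\tau=0$ and let $\delta\to0$. By (4.11), $Q_{2i+1,j}\to q_{i,j}$, which is positive for $j\not\equiv2i+1$. Also $Q_{2i,j}\to\nu_i^T(v_i-\xi_j)$. By the last two columns of the table, this limit is positive unless $j\equiv2i$, $2i-1$ or $2i-2$.

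It remains to find the signs of $Q_{k,k-1}$ and $Q_{k,k-2}$ for $k=2i$. By (4.5) and the secant equation,

$$Q_{k,k-1}=W_k^TS_{k-1}=-\frac{\gamma_{k-1}}{\alpha_k}Y_{k-1}^TS_k.$$

We have $W_k^TS_k\to-\ell p_i$ and $W_{k-1}^TS_k\to q_{i-1,2i}-q_{i-1,2i+1}=0$. Thus

$$\delta^{-2}Q_{k,k-1}\to\frac{5(1-\ell)p_{i-1}p_i}{6\chi_i}>0. \tag{4.12}$$

Next take the inner product of (4.3) with $W_{k-1}$. Since $U_{k-1}^TW_{k-1}\to-\frac56(1-\ell)p_{i-1}$, we get

$$W_k^TW_{k-1}\to J_i:=-\frac{5\rho_ip_{i-1}}{6\chi_i}.$$

Equation (4.3) at the index $k-1$ says that $S_{k-2}=\gamma_{k-2}Y_{k-2}+(S_{k-1}+\alpha_{k-1}W_{k-1})/m$. Substituting this in $Q_{k,k-2}=W_k^T(S_{k-1}+S_{k-2})$ gives

$$Q_{k,k-2}=\frac{Q_{k,k-1}}{1-\ell}+\delta^2\Big[\frac{A_{i-1}}mW_k^TW_{k-1}+\Gamma_{k-2}W_k^T(W_{k-1}-W_{k-2})\Big].$$

Consequently,

$$\delta^{-2}Q_{k,k-2}\to p_{i-1}\Big[\frac{5p_i}{6\chi_i}+\ell\Big(2J_i-\frac23\nu_i^T\nu_{i-1}\Big)\Big]. \tag{4.13}$$

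For $i=0,1,2,3$ the bracket in (4.13) equals $14/15$, $5/3$, $2/375$ and $221/12$. All four values are positive.

Hence, for small $\delta>0$, we have $Q_{kj}>0$ for all $k$ and all $j\not\equiv k$. Moreover, the ratio

$$\frac{W_{k+1}^TS_k}{-W_k^TS_k}=\frac{Q_{k+1,k}}{Q_{k,k+1}}$$

tends to $1/3$ for even $k$ and to $0$ for odd $k$.

Fix $\delta>0$ so small that all these $Q_{kj}$ are positive and all these ratios are below $1/2$. By continuity, (b), (c) and the norm bounds hold with uniform constants for all sufficiently small $\eta$ and $\tau$. □

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $0<M_1\le M_2$, $0<\beta_1\le1/5$, $\beta_1<\beta_2<1$, $n\ge7$ and $N\ge1$. There are a function $f\in C^\infty(\mathbb R^n)$, with $M_1I\preceq\nabla^2f\preceq M_2I$ everywhere, and a run of (2.3) satisfying (1.2)–(1.3), such that*

$$\Delta_k\ge\exp\Big(-\frac{C\beta_1k}{\kappa}\Big)\Delta_0>0,\qquad0\le k\le N. \tag{4.14}$$

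*If $\kappa\ge C$, these $N$ steps also satisfy $|g_{k+1}^Ts_k|\le\frac35|g_k^Ts_k|$. They are then strong Wolfe steps for every $\beta_2\ge3/5$.*

*Proof.* Multiplying $f$ by a positive number changes neither the search rays nor the acceptable points. Hence only the ratio $\kappa$ matters. An example in fewer than $n$ variables can be extended by adding a quadratic in new variables that start at zero. We distinguish three cases, using absolute constants $\beta_0$ and $\kappa_0$ chosen along the way.

*Case 1: $\beta_1\le\beta_0:=\eta_0/(2C_0)$ and $\kappa\ge\kappa_0$.* Apply Lemma 4.2 with $\eta=2C_0\beta_1$ and a number $\tau\le\eta_0$ chosen below. For $0\le k\le N$ put

$$x_k=r^k(E/\tau+Z_k),\qquad g_k=r^kW_k,\qquad f_k=\frac{r^{2k}}{2\tau}.$$

Then $s_k=r^kS_k$ and $y_k=r^kY_k$. Since $H(s_k,y_k)=H(S_k,Y_k)$, property (d) shows that the steps follow the directions (2.3).

Property (c) gives $0<g_{k+1}^Ts_k\le\frac12|g_k^Ts_k|$, and so (1.3) holds. It also gives (1.2), because

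$$f_k-f_{k+1}=\frac{\eta(1+r)}2r^{2k}\ge\beta_1C_0r^{2k}\ge-\beta_1g_k^Ts_k.$$

We now fit a function to these data. By (a),

$$F_{jk}:=f_j-f_k-g_k^T(x_j-x_k)=\frac{(r^j-r^k)^2}{2\tau}+r^{j+k}Q_{kj}. \tag{4.15}$$

Let $I_{jk}=0$ if $j\equiv k\pmod 8$, and $I_{jk}=1$ otherwise. Periodicity and the norm bounds give

$$\|g_j-g_k\|\le C_0|r^j-r^k|+2C_0r^{(j+k)/2}I_{jk},$$

$$\|x_j-x_k\|\le\frac{\|E\|+C_0}{\tau}|r^j-r^k|+2C_0r^{(j+k)/2}I_{jk}.$$

Since $Q_{kj}\ge c_0I_{jk}$ and $\tau\le1$, there is an absolute constant $K\ge2$ such that

$$\|g_j-g_k\|^2+\tau\|x_j-x_k\|^2\le KF_{jk}. \tag{4.16}$$

Adjoin the triple $(0,0,0)$. Formulas (4.15)–(4.16) remain valid for it, with the corresponding power of $r$ replaced by zero.

We have $(g_j-g_k)^T(x_j-x_k)=F_{jk}+F_{kj}\ge0$. Thus (4.16) implies the condition of Lemma 4.1 with $L=K$ and $\mu=\tau/K\le L/2$. Let $\tilde f$ be the resulting function.

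Convolution of $\tilde f$ with a smooth probability density of small compact support gives a $C^\infty$ function with Hessian between $(\tau/K)I$ and $KI$. As the support shrinks, the errors in the values and gradients at the data points tend to zero. These points are finite in number and distinct, since $F_{jk}>0$ for $j\ne k$. Correct the errors by adding affine functions multiplied by fixed smooth cutoffs with disjoint supports, each equal to one near its data point. The Hessians of the corrections tend uniformly to zero.

We obtain a $C^\infty$ function $f$ that fits the data exactly and satisfies

$$\frac{\tau}{2K}I\preceq\nabla^2f\preceq2KI.$$

Its minimum value is $f(0)=0$. Choose $\tau=4K^2/\kappa$, which is allowed if $\kappa_0\ge4K^2/\eta_0$. The ratio of the Hessian bounds is then $\kappa$, and

$$\Delta_k/\Delta_0=(1-\eta\tau)^{2k}\ge\exp(-4\eta\tau k)=\exp(-32C_0K^2\beta_1k/\kappa).$$

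*Case 2: $\beta_0<\beta_1\le1/5$ and $\kappa\ge\kappa_0$.* Put $\mu=1/\kappa$ and $f(x)=\frac12x^T\operatorname{diag}(\mu,1)x$. Start where $g_0=(1,w)$, with $w>0$, and take $s_k=-2g_k/(1+\mu)$. Then

$$g_k=\Big(\frac{1-\mu}{1+\mu}\Big)^k\big(1,(-1)^kw\big).$$

The number $\gamma=\gamma(s_k,y_k)$ does not depend on $k$, and $(s_k-\gamma y_k)^Tg_{k+1}$ is a positive multiple of

$$\Phi(w,\mu)=w^2-1-\gamma(w^2-\mu).$$

At $\mu=0$ we have $1/\gamma=1+(1+w^2)^{-1/2}$. So $\Phi(w,0)$ has the sign of $w^2-1-\sqrt{1+w^2}$, which changes at $w=\sqrt3$. For small $\mu$ there is therefore a root $w(\mu)$ of $\Phi$ with $w(\mu)\to\sqrt3$. At this root $H(s_k,y_k)g_{k+1}=\gamma g_{k+1}$, so the steps follow (2.3).

As $\mu\to0$,

$$t_k=\frac{2(\mu+w^2)}{(1+\mu)(1+w^2)}\to\frac32.$$

Enlarge $\kappa_0$ so that $1<t_k<8/5$. For a quadratic, $\Delta_k-\Delta_{k+1}=(1-t_k/2)|g_k^Ts_k|$. Also $g_{k+1}^Ts_k=(t_k-1)|g_k^Ts_k|$. All the stated line search conditions follow. Finally, if $\kappa_0$ is large enough,

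$$\frac{\Delta_k}{\Delta_0}=\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}\ge\exp\Big(-\frac{5k}\kappa\Big)\ge\exp\Big(-\frac{5\beta_1k}{\beta_0\kappa}\Big).$$

*Case 3: $\kappa<\kappa_0$.* Take $f(x)=\frac12\|x\|^2$, $x_0\ne0$ and $x_{k+1}=-(1-2\beta_1)x_k$. Here $H(s_k,y_k)=I$, condition (1.2) holds with equality, and $g_{k+1}^Ts_k>0$. Since $\beta_1\le1/5$,

$$\Delta_k/\Delta_0=(1-2\beta_1)^{2k}\ge\exp(-6\beta_1k).$$

The constant $C=\max\{32C_0K^2,\ 5/\beta_0,\ 6\kappa_0\}$ serves in all three cases. □

Let $N(\varepsilon)$ be the least number of iterations of (2.3) that guarantees a function error of at most $\varepsilon\Delta_0$. The guarantee is required in every dimension, for every function and starting point satisfying the hypotheses of [8] with $M_2/M_1=\kappa$, and for every choice of Wolfe steps.

**Corollary 4.4.** *If $\beta_1\le\min\{1/5,1-\beta_2\}$, then for all $\kappa\ge1$ and $0<\varepsilon<1$,*

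$$\frac1C\,\frac{\kappa}{\beta_1}\log\frac1\varepsilon\ \le\ N(\varepsilon)\ \le\ \left\lceil\frac58\,\frac\kappa{\beta_1}\log\frac1\varepsilon\right\rceil.$$

*Proof.* Since $\beta_1<\beta_2\le1-\beta_1$, we have $c=\beta_1(1-\beta_1)\ge\frac45\beta_1$. The upper bound follows from Theorem 3.3 and the lower bound from Theorem 4.3. □

For the same Wolfe parameters, part 2 of Theorem 3.3 also has the best possible order. Given $k\ge1/\beta_1$, apply Theorem 4.3 with $N=k$ and $\kappa=\beta_1k$. Since $\Delta_0\ge M_1R^2/2$, the resulting function satisfies

$$\Delta_k\ge\exp(-C)\,\frac{M_2R^2}{2\beta_1k}.$$

## 5 Conclusion

The unspecified rate in the theorem of Leong and Hassan can be replaced by $1-2c/\kappa$. Convergence itself needs only a continuously differentiable convex function with a bounded level set. For $\beta_1\le\min\{1/5,1-\beta_2\}$, the worst-case complexity of their algorithm on uniformly convex functions has order $(\kappa/\beta_1)\log(1/\varepsilon)$.

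The lower bound chooses among the acceptable steps, so it does not describe a particular line search code. Its function may depend on the length of the run, and we have not estimated the constant $C$. When $1-\beta_2$ is much smaller than $\beta_1$, the two bounds differ by a factor of order $\beta_1/(1-\beta_2)$, and we leave that range open.
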